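# A Short Proof of the Integrality Gap Bound for Coflow Scheduling

Claude

*Autonomous unpublished manuscript*

#### Abstract

In coflow scheduling, groups of edges of a bipartite multigraph are processed one matching per round, subject to release times, so as to minimize the weighted sum of the group completion times. Fukunaga's theorem states that the time-indexed linear programming (LP) relaxation of this problem has integrality gap at most 4. We give a self-contained proof consisting of one telescoping sum and one dimension count. It uses neither randomization nor hypergraph matching. It shows that every feasible LP solution can be rounded so that each coflow completes within four times its own LP completion time.

**Keywords and phrases** coflow scheduling, integrality gap, iterative rounding

## 1 Introduction

A coflow, as defined by Chowdhury and Stoica [5], is a collection of data transfers that is finished only when its last transfer is. In the bipartite matching model, a unit transfer is an edge between a sender and a receiver, and the transfers made in one round must form a matching. Each coflow has a weight and a release time, and we seek a schedule of minimum weighted completion time.

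Fukunaga [6] studied the time-indexed LP relaxation of this problem. His main theorem bounds its integrality gap by 4 for arbitrary release times. His argument has two steps, each losing a factor of 2. The first stretches the LP solution by a random factor to obtain fractionally feasible deadlines, using an estimate quoted from [4, 7]. The second obtains an integer schedule from the Aharoni–Haxell theorem [1], which is proved topologically.

Later work improved the constants. With release times, Rohwedder and Schnaars [10] gave a 4.36-approximation algorithm and an integrality gap bound of 3.893, and Cherniavskii et al. [3] gave a 3.17-approximation algorithm. Both papers combine several rounding procedures. Both take their deadlines from the random stretching of Im et al. [7], whose relaxation is stronger than the one in [6].

### 1.1 Our contribution

We give an elementary proof of the bound 4, for arbitrary release times and for the relaxation exactly as formulated in [6]. We do not improve the constants of [3, 10].

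The shortest route to a factor of 4 that we can assemble from the literature is to take the deadlines of [7] and apply the rounding theorem of [3] with unit capacities. We simplify both parts.

- **An explicit average replaces random stretching.** In round $t$ we use the average of the first $t$ rounds of the LP solution, with weights $1,2,\dots,t$. A telescoping sum shows that every edge receives more than one unit of processing by twice its LP completion time. There is no continuous-time schedule, no expectation to estimate, and nothing to derandomize.
- **The surplus shortens the rounding.** After normalization, every node has load strictly below 1. A known counting argument [2, 3, 8] then directly gives fewer equations than unknowns. We need not fix integral variables, track tight constraints, or find a linear dependence among them.

The first change also repairs the original argument. The stretching estimate in [6] can fail for the relaxation to which it is applied there, whereas averaging works for every feasible solution.

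### 1.2 Organization

Section 2 fixes notation and describes the earlier ideas on which we build. Section 3 states the relaxation. Section 4 contains the whole proof. Section 5, which the proof does not need, gives an example on which random stretching fails. Section 6 concludes.

## 2 Preliminary facts and related studies

### 2.1 Coflow scheduling

Write $[n]=\{1,\dots,n\}$. An instance is a bipartite multigraph $(V,F)$ whose edge set is partitioned into nonempty *coflows* $F_1,\dots,F_k$. Coflow $F_i$ has a weight $w_i\ge 0$ and an integer release time $r_i\ge 0$. Parallel edges are distinct elements of $F$, and $\delta(v)$ is the set of edges incident to $v$.

An *integer schedule* is a sequence of possibly empty matchings $M_1,M_2,\dots$ that partition $F$, with $M_t\cap F_i=\emptyset$ whenever $t\le r_i$. The completion time $C_i$ is the last round $t$ with $M_t\cap F_i\neq\emptyset$. The cost of the schedule is $\sum_i w_iC_i$.

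### 2.2 Stretching and iterative rounding

Slowing down an LP schedule by a random factor goes back to Schulz and Skutella [11] and Queyranne and Sviridenko [9]. In the coflow versions [4, 7], the factor is $1/\theta$, where $\theta\in[0,1]$ has density $2\theta$. The weights in Lemma 1 are a discrete counterpart of this density. The difference is that we mix the stretched schedules instead of sampling one. We are not aware of an earlier use of this mixture.

Lemma 2 is not new as a rounding statement. It follows from the results of Linhares, Olver, Swamy, and Zenklusen [8, Theorem 2] and of Cherniavskii et al. [3, Theorem 4]. Their count, in which a variable of value $z$ contributes $1-z$, is a fractional token argument in the style of Bansal, Khandekar, and Nagarajan [2]. We use the same count in the shorter form that strict inequalities allow, and we give the proof in full.

## 3 Time-indexed LP relaxation

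Let $T$ be an integer such that some optimal schedule ends by round $T$, for example $T=|F|+\max_i r_i$. The relaxation of [6] minimizes $\sum_{i\in[k]}w_ic_i$ subject to $x\ge 0$ and

$$\sum_{t\in[T]} t\,x_{t,e}\le c_i \qquad (i\in[k],\ e\in F_i), \tag{1}$$

$$\sum_{e\in\delta(v)}x_{t,e}\le 1 \qquad (t\in[T],\ v\in V), \tag{2}$$

$$\sum_{t\in[T]}x_{t,e}=1 \qquad (e\in F), \tag{3}$$

$$x_{t,e}=0 \qquad (i\in[k],\ e\in F_i,\ t\le r_i). \tag{4}$$

Its integrality gap is the supremum, over all instances, of the ratio of the minimum cost of an integer schedule to the LP optimum. To bound this minimum cost we may exhibit any integer schedule, even one that runs past round $T$.

## 4 Integrality gap analysis

Fix a feasible solution $(x,c)$, and put $x_{t,e}=0$ for $t>T$. Give coflow $F_i$ the deadline $d_i=\lfloor 2c_i\rfloor$. We first meet these deadlines fractionally. We then meet them with a graph of maximum degree at most two in each round, and split each such graph into two matchings.

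### 4.1 Averaging of fractional schedule

▶ **Lemma 1.** *There are numbers $z_{t,e}\ge 0$, indexed by integers $t\ge1$ and edges $e\in F$, such that*

- *(a) if $e\in F_i$ and $z_{t,e}>0$, then $r_i<t\le d_i$;*
- *(b) $\sum_t z_{t,e}=1$ for every edge $e$;*
- *(c) $\sum_{e\in\delta(v)}z_{t,e}<1$ for every round $t$ and node $v$.*

**Proof.** Define

$$y_{t,e}=\frac{x_{1,e}+2x_{2,e}+\dots+t\,x_{t,e}}{1+2+\dots+t}=2\Big(\frac1t-\frac1{t+1}\Big)\sum_{s=1}^{t}s\,x_{s,e}.$$

The vector $y_t$ is a convex combination of $x_1,\dots,x_t$, so $y$ satisfies (2) and (4) in every round. For $e\in F_i$, let $m_e=\sum_{t=1}^{d_i}y_{t,e}$. Exchanging the sums and telescoping gives

$$m_e=2\sum_{s=1}^{d_i}s\,x_{s,e}\Big(\frac1s-\frac1{d_i+1}\Big)\ \ge\ 2\sum_{s\ge1}x_{s,e}\Big(1-\frac{s}{d_i+1}\Big)\ \ge\ 2-\frac{2c_i}{d_i+1}\ >\ 1 .$$

The first inequality holds because the terms with $s>d_i$ are nonpositive. The second uses (1) and (3), and the third uses $d_i+1>2c_i$.

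For $e\in F_i$, set $z_{t,e}=y_{t,e}/m_e$ if $t\le d_i$, and $z_{t,e}=0$ otherwise. Then (a) and (b) hold, and each sum in (c) is at most $1/\min_e m_e<1$. ◀

### 4.2 Reduction to graphs of degree two

▶ **Lemma 2.** *The set $F$ can be partitioned into possibly empty sets $G_1,G_2,\dots$, each of maximum degree at most two, such that $G_t$ meets $F_i$ only if $r_i<t\le d_i$.*

**Proof.** Call a pair $(t,v)$ *crowded* for a vector $z$ if $z_{t,e}>0$ for at least three edges $e\in\delta(v)$. Consider the vectors $z\ge0$ that satisfy (a) and (b), and satisfy (c) at each of their crowded pairs. By Lemma 1 such a vector exists. Choose one whose support $S=\{(t,e):z_{t,e}>0\}$ is smallest; this set is finite by (a).

It suffices to show that $z$ has no crowded pair, since we can then put each edge $e$ into any one set $G_t$ with $(t,e)\in S$.

Suppose there are $p\ge1$ crowded pairs. Let each $(t,e)\in S$, with $e=uv$, pay $1-z_{t,e}$ to each of $(t,u)$ and $(t,v)$. By (b), the payments are nonnegative and total $2(|S|-|F|)$. By (c), each crowded pair receives more than $3-1=2$. Hence

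$$|F|+p<|S|.$$

There is therefore a nonzero vector $\eta$, vanishing outside $S$, that solves the $|F|+p$ homogeneous equations

$$\sum_t\eta_{t,e}=0\quad(e\in F),\qquad\quad \sum_{e\in\delta(v)}\eta_{t,e}=0\quad((t,v)\text{ crowded}).$$

By the first family of equations, $\eta$ has a negative entry. Take the largest $\lambda$ for which $z'=z+\lambda\eta$ is nonnegative. The support of $z'$ is a proper subset of $S$, and $z'$ satisfies (a) and (b). Every pair crowded for $z'$ was crowded for $z$, so its sum in (c) is unchanged. This contradicts the choice of $z$. ◀

▶ **Theorem 3.** *For every instance of the bipartite matching model and every feasible solution $(x,c)$ of its time-indexed LP relaxation, there is an integer schedule with $C_i\le 2\lfloor 2c_i\rfloor\le4c_i$ for all $i\in[k]$. In particular, the integrality gap of the relaxation is at most 4.*

**Proof.** Each $G_t$ from Lemma 2 is bipartite and has maximum degree at most two. Its components are thus paths and even cycles, where two parallel edges count as a cycle. Taking alternate edges splits $G_t$ into two matchings $M_{2t-1}$ and $M_{2t}$. If $G_t$ meets $F_i$, then

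$$r_i<t\le 2t-1\qquad\text{and}\qquad 2t\le 2d_i .$$

So the schedule respects the release times and has $C_i\le 2d_i\le 4c_i$. For an optimal $(x,c)$, its cost is at most four times the LP optimum. ◀

▶ **Remark.** The proof gives a deterministic 4-approximation algorithm whose running time is polynomial in the size of the LP, which grows with $T$. Solve the LP, taking $c_i\le T$ without loss of generality. Starting from the vector of Lemma 1, replace $z$ by $z'$ while a crowded pair exists. There are at most $2T|F|$ steps. In each, Gaussian elimination yields an integer vector $\eta$ of polynomial encoding length. A step multiplies a common denominator of $z$ by the absolute value of one entry of $\eta$, so all numbers keep polynomial length.

## 5 Comparison with random stretching

Let $v_e(t)=\sum_{s\le t}x_{s,e}$. Given (3), constraint (1) is equivalent to

$$c_i\ge 1+\max_{e\in F_i}\sum_{t\in[T]}\big(1-v_e(t)\big).$$

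The relaxations of [4, 7] have variables for the progress of a whole coflow. In effect they require

$$c_i\ge 1+\sum_{t\in[T]}\max_{e\in F_i}\big(1-v_e(t)\big). \tag{5}$$

Since (5) implies (1), Theorem 3 also holds with (5) in place of (1).

For random stretching the distinction matters. Interpolate $v_e$ linearly between integers, and let $C_i(\theta)$ be the first time at which $v_e\ge\theta$ for all $e\in F_i$. Lemma 3 of [6], whose proof is referred to [4, 7], asserts that $\mathbb E\big[\lceil C_i(\theta)/\theta\rceil\big]\le2c_i$ when $\theta$ has density $2\theta$. Under (1)–(4) alone, this can fail even for an optimal solution.

Take a single coflow of weight 1 and release time 0. It consists of three parallel edges and $n$ isolated edges $e_1,\dots,e_n$, and we set $T=n+3$. In any feasible solution, the left-hand sides of (1) for the parallel edges sum to at least $1+2+3$, so $c_1\ge2$.

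Spread each parallel edge evenly over rounds 1, 2, and 3. Process a fraction $1-1/j$ of $e_j$ in round 1 and the remaining $1/j$ in round $j+1$. Every left-hand side of (1) equals 2, so this solution is optimal with $c_1=2$. However, $C_1(\theta)>j$ whenever $\theta>1-1/j$. Therefore

$$\mathbb E\big[\lceil C_1(\theta)/\theta\rceil\big]\ \ge\ \mathbb E[C_1(\theta)]\ \ge\ \sum_{j=1}^n\Pr\Big[\theta>1-\frac1j\Big]\ \ge\ \sum_{j=1}^n\frac1j ,$$

which is unbounded as $n$ grows.

The cause is that the last edge of the coflow changes with $\theta$. Lemma 1 avoids this by meeting the deadlines of all edges in a single fractional schedule.

## 6 Conclusion

The bound of 4 on the integrality gap follows from averaging the LP solution and then choosing a vector of smallest support. The resulting schedule satisfies the bound for every coflow simultaneously, and bipartiteness is used only to exclude odd cycles in the last step. An example in [6] shows that the gap of relaxation (1)–(4) is at least 2. We do not know its exact value.
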